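\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{assD}{Assumption D}
\newtheorem*{assC}{Assumption C}
\newtheorem*{assR}{Assumption R}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\bar{\theta}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Auction design with ambiguity and no subsidies:\\
Optimality of guaranteed shares\\ in the contamination model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the optimal auction problem for maxmin bidders whose priors are contaminations of the seller's belief, when the seller cannot pay the bidders or can pay them only a limited amount. Values are private and independent, with a common support but possibly different distributions. All static mechanisms are allowed, including those that use objective lotteries. Under a regularity condition implied by a monotone hazard rate, the optimal subsidy-free auction insures bidders in kind. High bidders receive free chances of winning that do not depend on their competitors' reports, and the remaining probability is sold to the bidder with the highest positive score. With symmetric bidders, the optimal revenue tends to the full surplus as the contamination weight tends to one, although the first-price auction gains nothing from contamination. For symmetric bidders and general divergence neighborhoods, we show that a first-price auction with a reserve price is never optimal among subsidy-free mechanisms, unless it already extracts the full surplus.
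\end{abstract}

\section{Introduction}

We ask how to sell an object to ambiguity averse bidders when the seller cannot subsidize them. Bidders have maxmin expected utility (MMEU) preferences \citep{GS89}. With unrestricted transfers the answer is known: an ambiguity neutral seller pays the losers enough to make each bidder's payoff independent of her competitors \citep{BOP06}. Since few sellers do this, \citet{BH21} limit the premium that a loser may receive. They prove that the first-price auction is the best efficient mechanism without premiums. In the contamination model, they prove that it remains best, with a reserve price, when the allocation is chosen from a class of deterministic monotone rules. They take this as a sign that their restriction on the allocation may be inessential.

The optimal auction under a limit on subsidies was left open. What makes this problem different is that a seller who cannot insure bidders with money can insure them with the object. A bidder's worst case is a strong competitor, so a chance of winning that survives every competitor's bid is especially valuable to her. Such a promise misallocates the object and changes information rents. It must also be compatible with the promises made to all other bidders, at every type profile. Revenue is therefore not a function of interim winning probabilities alone.

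Our first contribution is the solution of this problem in the contamination model (Theorem \ref{thm:main}). We allow any number of bidders, whose distributions (on a common interval), degrees of ambiguity and subsidy limits may differ, and we place no restriction on the allocation rule. Under a regularity condition weaker than a monotone hazard rate, the optimal mechanism is a \emph{guaranteed-share auction}. Without subsidies it works as follows. A bidder whose type exceeds a threshold receives a free share of the object, or a free lottery ticket for it. Up to a ceiling, this share is worth exactly her information rent. What remains goes to the bidder with the highest positive score, at a unit price that depends only on her own report. The scores and the optimal revenue are given by an explicit convex minimization. Without regularity, the same transfer formula is optimal, and the allocation solves a concave program (Proposition \ref{prop:irregular}).

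Guarantees can matter a great deal. Take symmetric bidders and no subsidies. The revenue of the first-price auction does not depend on the contamination weight, whereas the optimal revenue tends to the full surplus as this weight tends to one (Proposition \ref{prop:surplus}). With two uniform bidders and weight $1/2$, the best first-price auction earns $0.417$, the optimal subsidy-free auction $0.493$, and the optimal auction with unlimited subsidies $0.519$ (Example \ref{ex:uniform}). Here insurance in kind recovers about three quarters of the gain from subsidies.

Our second contribution is that the failure of the first-price auction is not special to contamination (Theorem \ref{thm:div}). For symmetric bidders and every divergence admitted by \citet{BH21}, including relative entropy, the first-price auction can be strictly improved without subsidies whenever it leaves any rent. It is enough to pool the highest types and give them a small guarantee. The optimality of the first-price auction thus depends on the exclusion of lotteries.

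Section \ref{sec:model} sets out the model, and Section \ref{sec:main} states and proves the main result. Section \ref{sec:sym} treats symmetric bidders. Section \ref{sec:general} considers general distributions and divergences. Section \ref{sec:diss} reviews related work and concludes.

\section{Model}\label{sec:model}

\subsection{Agents and preferences}

A seller offers one object to $n\ge2$ bidders. Bidder $i$ privately knows her value $\theta_i\in\Theta=[\lo,\hi]$, where $0\le\lo<\hi$. Under the \emph{reference belief} $P=P_1\times\dots\times P_n$, this value has distribution function $F_i$ and a continuous positive density $f_i$. The symbol $\E$ and the abbreviation a.e.\ refer to $P$ or its marginals. The seller maximizes expected revenue under $P$.

Bidder $i$ has a set of priors $\Delta_i$ over her competitors' types, and assigns to a bounded payoff schedule $\pi$ the worst-case utility
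\[
V_i(\pi):=\inf_{Q\in\Delta_i}\E_Q[\pi].
\]

\begin{assD}[Divergence neighborhood]\leavevmode

\noindent\textbf{D1.} $P_{-i}\in\Delta_i$, and $Q\ll P_{-i}$ for all $Q\in\Delta_i$.

\noindent\textbf{D2.} If $Q\in\Delta_i$ and $\mathcal E$ is a finite measurable partition, then $\Delta_i$ contains the coarsening of $Q$, that is, the measure with density $\E[dQ/dP_{-i}\mid\mathcal E]$.

\noindent\textbf{D3.} If $0<P_{-i}(E)<1$, then $Q(E)>P_{-i}(E)$ for some $Q\in\Delta_i$.
\end{assD}

Assumption D is maintained throughout. It holds for every neighborhood of positive radius defined by a divergence in the sense of \citet{BH21}, and so for all $\phi$-divergences. Indeed, D1 is immediate from their axioms, D2 is established in the proof of their Proposition 2, and D3 follows from their continuity axiom by moving from $P_{-i}$ toward $P_{-i}(\cdot\mid E)$. Our main result concerns the following case.

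\begin{assC}[Contamination]
For each $i$ there is $\eta_i\in(0,1)$ such that $\Delta_i$ consists of the measures $(1-\eta_i)P_{-i}+\eta_iQ$, where $Q\ll P_{-i}$ is a probability measure. Hence
\[
V_i(\pi)=(1-\eta_i)\E[\pi]+\eta_i\essinf\pi .
\]
\end{assC}

\subsection{Mechanism design}

Like \citet{BOP06} and \citet{BH21}, we consider static direct mechanisms. A mechanism $(x,t)$ consists of bounded Borel functions $x_i,t_i$ on $\Theta^n$ with $x_i\ge0$ and $\sum_ix_i\le1$. Here $x_i$ is bidder $i$'s winning probability and $t_i$ her expected payment, given all reports. As in those papers, ambiguity concerns the competitors' types and not the seller's lotteries. If the object is divisible, $x_i$ can be read as a quantity. Writing a bidder's own report first, let
\begin{align*}
X_i(\theta)&:=\E[x_i(\theta,\cdot)], & X_i^{\min}(\theta)&:=V_i(x_i(\theta,\cdot)),\\
T_i(\theta)&:=\E[t_i(\theta,\cdot)], & U_i^{\min}(\theta)&:=V_i(\theta x_i(\theta,\cdot)-t_i(\theta,\cdot)).
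\end{align*}
Fix subsidy limits $K_i\ge0$. The subsidy-free case is $K_i=0$ for all $i$.

\begin{definition}
A mechanism is \emph{admissible} if, for all $i$, $\theta$ and $\hat\theta$,
\[
U_i^{\min}(\theta)\ge V_i(\theta x_i(\hat\theta,\cdot)-t_i(\hat\theta,\cdot)),\qquad U_i^{\min}(\theta)\ge0,\qquad t_i\ge-K_i .
\]
It is \emph{optimal} if it maximizes $\sum_i\E[T_i(\theta_i)]$ among admissible mechanisms.
\end{definition}

\citet{BH21} impose the limit on losers only, but their optimal limited premium transfers respect it for winners too. Once lotteries are allowed, it has to cover both. Otherwise the seller could give each bidder a tiny chance of winning at every profile, and pay any desired expected subsidy in that event.

\section{Main Result}\label{sec:main}

\subsection{Statement}

Let $J_i(\theta):=\theta-(1-F_i(\theta))/f_i(\theta)$ be the virtual value of \citet{M81}.

\begin{assR}[Regularity]
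Each $f_i$ is continuously differentiable, and $J_i'>\eta_i$ on $\Theta$.
\end{assR}

This is a strong regularity condition in the sense of \citet{CR14}. A non-decreasing hazard rate gives $J_i'\ge1$, and so gives the inequality for every $\eta_i$.

We split an allocation as $x_i=m_i(\theta_i)+z_i$. The \emph{guarantee} $m_i\ge0$ depends only on the bidder's own report, while the \emph{contested share} $z_i\ge0$ depends on all reports. Given $(m,z)$, define
\begin{equation}\label{eq:yu}
Z_i(\theta):=\E[z_i(\theta,\cdot)],\qquad y_i:=m_i+(1-\eta_i)Z_i,\qquad u_i(\theta):=\int_{\lo}^\theta y_i(v)\,dv .
\end{equation}
We write $a^+=\max\{a,0\}$ and adopt the convention $0/0=0$.

\begin{definition}\label{def:gsa}
Let $\psi_i$ be continuous and strictly increasing scores, $s_i>0$ thresholds, and $c_i\ge0$ ceilings with $\sum_ic_i=1$. A mechanism is a \emph{guaranteed-share auction} if, a.e., $x_i=m_i(\theta_i)+z_i$ and
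\begin{align}
m_i(\theta)&=\one\{\theta\ge s_i\}\min\Big\{c_i,\frac{(u_i(\theta)-K_i)^+}{\theta}\Big\},\label{eq:m}\\
z_i&=\Big(1-\sum_jm_j(\theta_j)\Big)\one\Big\{\psi_i(\theta_i)>\max_{j\ne i}\psi_j(\theta_j)^+\Big\},\label{eq:z}\\
t_i&=b_i(\theta_i)z_i-\min\{u_i(\theta_i),K_i\},\qquad
b_i(\theta):=\theta-\frac{(u_i(\theta)-K_i-\theta m_i(\theta))^+}{(1-\eta_i)Z_i(\theta)}.\label{eq:t}
\end{align}
\end{definition}

For an indivisible object, the seller holds a raffle after the reports are in. Bidder $i$ obtains the object for free with probability $m_i(\theta_i)$. If no ticket is drawn, the bidder with the highest positive score buys it at her own price $b_i(\theta_i)$. The information rent $u_i$ is thus paid first in cash, up to $K_i$; then in kind, if the type is above the threshold; and only then through a price below value. When $K_i=0$, a loser neither pays nor receives money, and a winner never pays more than her value.

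To define the optimal scores, put $\kappa_i:=\eta_i/(1-\eta_i)$. Let $\Lambda$ be the set of profiles of measurable functions $\lambda_i:\Theta\to[0,\kappa_i]$. For $\lambda\in\Lambda$, let $W_i(\theta):=\int_\theta^{\hi}(1+\lambda_i)\,dF_i$ and
\begin{equation}\label{eq:scores}
\psi_i(\theta):=\theta-(1-\eta_i)\frac{W_i(\theta)}{f_i(\theta)},\qquad
\chi_i(\theta):=(1+\lambda_i(\theta))\theta-\frac{W_i(\theta)}{f_i(\theta)} .
\end{equation}
These will be the virtual values of a contested share and of a guarantee. Let $\Psi:=\max_j\psi_j(\theta_j)^+$ be the highest score, truncated at zero, and let
\[
\Psi_i(\theta):=\E\Big[\max\Big\{\psi_i(\theta),\max_{j\ne i}\psi_j(\theta_j)^+\Big\}\Big]
\]
be its expectation given $\theta_i=\theta$. Finally, let
\begin{equation}\label{eq:B}
B(\lambda):=\E[\Psi]+\max_i\E\big[(\chi_i-\Psi_i)^+\big]+\sum_iK_i\,\E[\lambda_i].
\end{equation}

\begin{theorem}\label{thm:main}
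Suppose that Assumptions C and R hold.

\noindent (i) The functional $B$ is convex, and the optimal revenue equals $\min_{\lambda\in\Lambda}B(\lambda)$.

\noindent (ii) Let $\lambda$ be any minimizer. Some guaranteed-share auction with the scores $\psi_i$ in \eqref{eq:scores} and the thresholds
\begin{equation}\label{eq:s}
s_i:=\inf\{\theta:\psi_i(\theta)>(1-\eta_i)\Psi_i(\theta)\}<\hi
\end{equation}
is optimal.

\noindent (iii) Every optimal mechanism has, a.e., the allocation rule of a guaranteed-share auction with these scores and thresholds.
\end{theorem}
\begin{proof}
See Section \ref{subsec:proof}.
\end{proof}

The multiplier $\lambda_i(\theta)$ is the shadow value of insuring type $\theta$. If $\lambda_i\equiv\kappa_i$, the score is $J_i$. If $\lambda_i\equiv0$, it is the virtual value that \citet{BOP06} obtain with unlimited subsidies. To understand \eqref{eq:s}, note from \eqref{eq:yu} that a bidder values one unit of guarantee like $1/(1-\eta_i)$ units of contested share. As long as she is not fully insured, this unit brings the seller $\psi_i/(1-\eta_i)$. It is taken from whoever has the highest score, at expected cost $\Psi_i$.

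\subsection{Proof}\label{subsec:proof}

We first bound what a type can be charged. We then maximize the bound, ignoring the remaining incentive constraints, and show that the maximizer is implementable.

\begin{proposition}[Necessary conditions]\label{prop:nec}
Let $(x,t)$ be admissible.

\noindent (i) With $Y_i(\theta):=\sup_{v\le\theta}X_i^{\min}(v)$, we have $U_i^{\min}(\theta)\ge\int_{\lo}^\theta Y_i(v)\,dv$.

\noindent (ii) Under Assumption C, with $m_i(\theta):=\essinf x_i(\theta,\cdot)$,
\[
T_i(\theta)\le\theta X_i(\theta)-U_i^{\min}(\theta)-\kappa_i\big(U_i^{\min}(\theta)-K_i-\theta m_i(\theta)\big)^+ .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Part (i) strengthens the envelope bound of \citet{BOP06}, in which the integrand is $X_i^{\min}$. Part (ii) says that at most $K_i+\theta m_i$ of a bidder's rent can be made safe, and that each further unit costs the seller an extra $\kappa_i$. The next result is a converse. It does not need Assumption C.

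\begin{proposition}[Implementation]\label{prop:suf}
Let $x$ be an allocation rule, $m_i:\Theta\to[0,1]$ measurable, and $y_i:\Theta\to[0,1]$ non-decreasing. Suppose that for each $i$ and a.e.\ $\theta$, we have $X_i^{\min}(\theta)=y_i(\theta)$ and $x_i(\theta,\cdot)\ge m_i(\theta)$ a.e. Put
\[
u_i(\theta):=\int_{\lo}^\theta y_i(v)\,dv,\qquad e_i:=(u_i-K_i-\theta m_i)^+,\qquad b_i:=\theta-\frac{e_i}{y_i-m_i}.
\]
Then there is an admissible mechanism that agrees a.e.\ with $x$ and with the transfers
\begin{equation}\label{eq:tgen}
t_i=b_i\,(x_i-m_i)+\max\{\theta_im_i-u_i,-K_i\}.
\end{equation}
For a.e.\ $\theta$, we have $0\le b_i\le\theta$ and
\begin{equation}\label{eq:Tgen}
T_i=\theta X_i-u_i-\frac{e_i\,(X_i-y_i)}{y_i-m_i}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: A relaxed problem and its dual.}
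Let $\mathcal A$ be the set of non-negative measurable $(m,z)$, with $m_i$ a function of $\theta_i$ alone, such that $\sum_i(m_i+z_i)\le1$ a.e. Using \eqref{eq:yu}, define
\begin{align}
R(m,z)&:=\sum_i\E\big[\theta_i(m_i+Z_i)-u_i-\kappa_i(u_i-K_i-\theta_im_i)^+\big],\label{eq:R}\\
L(m,z;\lambda)&:=\sum_i\E\big[\theta_i(m_i+Z_i)-u_i-\lambda_i(u_i-K_i-\theta_im_i)\big].\notag
\end{align}
Then $R=\min_{\lambda\in\Lambda}L$. Given an admissible mechanism, set $m_i(\theta)=\essinf x_i(\theta,\cdot)$ and $z_i=x_i-m_i$. Then $(m,z)\in\mathcal A$ and $y_i=X_i^{\min}$. By Proposition \ref{prop:nec}, the mechanism earns at most $R(m,z)$.

Fubini's theorem gives $\E[(1+\lambda_i)u_i]=\E[y_iW_i/f_i]$, so
\[
L(m,z;\lambda)=\sum_i\E[\psi_iz_i+\chi_im_i+K_i\lambda_i].
\]
Types are independent and $\sum_im_i(\theta_i)\le1$ a.e., so $\sum_i\esssup m_i\le1$. Choose any $c_i\ge\esssup m_i$ with $\sum_ic_i=1$. Since $\sum_i\psi_iz_i\le(1-\sum_im_i)\Psi$,
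\begin{align}
L(m,z;\lambda)-\sum_iK_i\E[\lambda_i]
&\le\E[\Psi]+\sum_i\E[m_i(\chi_i-\Psi_i)]\label{eq:ineq1}\\
&\le\E[\Psi]+\sum_ic_i\,\E[(\chi_i-\Psi_i)^+].\label{eq:ineq2}
\end{align}
Thus $L\le B(\lambda)$. Equality is attained by setting $m_i=\one\{\chi_i>\Psi_i\}$ for one bidder who attains the maximum in \eqref{eq:B}, setting $m_j=0$ for the others, and giving the remainder to a highest positive score. Hence $B=\max_{\mathcal A}L$, and $B$ is convex.

The sets $\mathcal A$ and $\Lambda$ are convex, closed and bounded in products of $L^2$ spaces, and so are weakly compact. The function $L$ is affine and weakly continuous in $(m,z)$ and in $\lambda$ separately. Under these conditions the minimax theorem \citep{S58} gives $\max_{\mathcal A}R=\min_\Lambda B$, with both values attained.

From now on, let $(m,z)$ be any maximizer of $R$ and $\lambda$ any minimizer of $B$. Then
\begin{equation}\label{eq:saddle}
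R(m,z)=L(m,z;\lambda)=B(\lambda).
\end{equation}

\medskip\noindent\textbf{Step 2: Scores and thresholds.}
The score $\psi_i$ is Lipschitz, and a.e.
\[
\psi_i'=1+(1-\eta_i)(1+\lambda_i)+(1-\eta_i)W_if_i'/f_i^2 .
\]
This is positive where $f_i'\ge0$. Where $f_i'<0$, the bound $(1-\eta_i)W_i\le1-F_i$ gives
\[
\psi_i'\ge2-\eta_i+(1-F_i)f_i'/f_i^2=J_i'-\eta_i>0 .
\]
So $\psi_i$ is strictly increasing, and ties between scores, or with zero, have probability zero.

The increments of $\Psi_i$ are no larger than those of $\psi_i$. Therefore
\[
G_i:=\frac{\psi_i}{1-\eta_i}-\Psi_i
\]
is continuous and strictly increasing. All scores equal $\hi$ at $\hi$, so $G_i(\hi)=\kappa_i\hi>0$. It follows that $s_i<\hi$, with $G_i<0$ below $s_i$ and $G_i>0$ above it. Also $s_i>0$, because $\psi_i(0)<0$ if $\lo=0$.

\medskip\noindent\textbf{Step 3: The form of the maximizer.}
By \eqref{eq:saddle}, inequalities \eqref{eq:ineq1} and \eqref{eq:ineq2} are equalities. The first gives \eqref{eq:z} a.e. The second, together with $R=L$, gives for a.e.\ $\theta$
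\begin{align}
\chi_i>\Psi_i&\implies m_i=c_i, & \chi_i<\Psi_i&\implies m_i=0,\label{eq:cs1}\\
u_i-K_i>\theta m_i&\implies\lambda_i=\kappa_i, & u_i-K_i<\theta m_i&\implies\lambda_i=0.\label{eq:cs2}
\end{align}
Moreover, \eqref{eq:scores} yields
\begin{equation}\label{eq:chi}
\chi_i-\Psi_i=G_i-(\kappa_i-\lambda_i)\theta .
\end{equation}
Fix an interior type $\theta$ at which \eqref{eq:cs1}, \eqref{eq:cs2} and $m_i\le c_i$ hold. If $\theta<s_i$, then $\chi_i<\Psi_i$ by \eqref{eq:chi}, so $m_i=0$. If $\theta>s_i$, we exclude the two ways in which \eqref{eq:m} could fail.

First, suppose $\theta m_i>(u_i-K_i)^+$. Then $\lambda_i=0$, so $\chi_i=\psi_i-\eta_iW_i/f_i<\psi_i\le\Psi_i$. Hence $m_i=0$, a contradiction.

Second, suppose $m_i<c_i$ and $\theta m_i<(u_i-K_i)^+$. Then $\lambda_i=\kappa_i$, so $\chi_i-\Psi_i=G_i>0$. Hence $m_i=c_i$, again a contradiction.

Thus \eqref{eq:m} holds a.e. We take the versions of $m$ and $z$ for which \eqref{eq:m} and \eqref{eq:z} hold everywhere. This does not change $u_i$.

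\medskip\noindent\textbf{Step 4: Monotonicity.}
On $[s_i,\hi]$, let $a:=(u_i-K_i)/\theta$. This function is Lipschitz, with $\theta a'=y_i-a$ a.e., and $m_i=\min\{c_i,a^+\}$. On the set $\{0<a<c_i\}$ we have $y_i\ge m_i=a$, so $m_i'=a'\ge0$ a.e. Off this set, $m_i'=0$ a.e. Since $m_i$ vanishes below $s_i$, it is non-decreasing on $\Theta$.

Next, $y_i(\theta)$ is the expectation over $\theta_{-i}$ of
\begin{equation}\label{eq:integrand}
m_i(\theta)+(1-\eta_i)\Big(1-m_i(\theta)-\sum_{j\ne i}m_j(\theta_j)\Big)\one\Big\{\psi_i(\theta)>\max_{j\ne i}\psi_j(\theta_j)^+\Big\}.
\end{equation}
This expression increases with $m_i(\theta)$. It is non-decreasing in the indicator, because the guarantees sum to at most one. Hence $y_i$ is non-decreasing.

\medskip\noindent\textbf{Step 5: Implementation.}
If $\theta<\hi$, then $\psi_i(\theta)<\hi=\psi_j(\hi)$, so $z_i(\theta,\cdot)$ vanishes with positive probability. For $x=m+z$ we therefore have
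\[
X_i^{\min}=y_i,\qquad X_i-y_i=\eta_iZ_i,\qquad y_i-m_i=(1-\eta_i)Z_i
\]
at all such types, and Proposition \ref{prop:suf} applies. Because $\theta m_i\le(u_i-K_i)^+$, the transfers \eqref{eq:tgen} reduce to \eqref{eq:t}. By \eqref{eq:Tgen}, the revenue is $R(m,z)=\max_{\mathcal A}R$. This proves (i) and (ii).

By Step 1, the pair $(m,z)$ derived from any optimal mechanism must also maximize $R$. Step 3 applies to it, which proves (iii).
\end{proof}

\section{Optimal auctions with symmetric bidders}\label{sec:sym}

In this section, Assumption C holds and all bidders have the same $F$, $\eta$ and $K$.

\subsection{Who is insured?}

With unlimited subsidies, the optimal auction of \citet{BOP06} has the score $\psi^0$ and reserve type $r^0$ below, and its largest premium is $\bar K$:
\[
\psi^0:=\theta-(1-\eta)\frac{1-F}{f},\qquad r^0:=\inf\{\theta:\psi^0(\theta)>0\},\qquad \bar K:=(1-\eta)\int_{r^0}^{\hi}F(v)^{n-1}dv .
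\]

\begin{corollary}\label{cor:sym}
Suppose that Assumption R holds.

\noindent (i) Some optimal guaranteed-share auction is symmetric, with ceilings $1/n$ and a score satisfying $J\le\psi\le\psi^0$. The contested share goes to the highest type, provided that it exceeds $r:=\inf\{\theta:\psi(\theta)>0\}$.

\noindent (ii) If $K=0$, there are $r\le s\le\sigma\le\hi$, with $s<\hi$, such that this auction is described by Table \ref{tab:regions}.

\noindent (iii) If $K\ge\bar K$, the full insurance auction with reserve type $r^0$ is optimal. If $K<\bar K$, every optimal mechanism gives some bidder a guarantee in $(0,1)$ with positive probability, so that no deterministic mechanism is optimal.
\end{corollary}
\begin{proof}
See Appendix \ref{app:sym}.
\end{proof}

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|l}
\hline
Types & Guarantee & Price & Outcome\\ \hline
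$(\lo,r)$ & $0$ & -- & excluded\\
$(r,s)$ & $0$ & $\theta-\int_r^\theta (F(v)/F(\theta))^{n-1}dv$ & first-price auction\\
$(s,\sigma)$ & $u(\theta)/\theta$ & $\theta$ & full insurance in kind\\
$(\sigma,\hi)$ & $1/n$ & $\theta-\dfrac{u(\theta)-\theta/n}{(1-\eta)Z(\theta)}$ & partial insurance in kind\\[1ex] \hline
\end{tabular}
\caption{\textbf{The optimal subsidy-free auction.} Some of the intervals may be empty.}\label{tab:regions}
\end{table}

With limited cash premiums and a deterministic allocation, \citet{BH21} find that full insurance goes to the lowest types. Guarantees go instead to the highest types. Such a bidder loses only to competitors whose values are close to her own, so honoring her guarantee wastes little surplus.

\subsection{The value of guarantees}

\begin{proposition}\label{prop:surplus}
Let $K=0$.

\noindent (i) An admissible mechanism with $\essinf x_i(\theta,\cdot)=0$ for all $i$ and a.e.\ $\theta$ earns at most $\E[\max_iJ(\theta_i)^+]$, whatever the value of $\eta$.

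\noindent (ii) With $h:=\int_{\lo}^{\hi}F(v)^{n-1}v^{-1}dv<\infty$, the optimal revenue is at least
\[
\big(1-n(1-\eta)h\big)\,\E[\max_i\theta_i].
\]
In particular, it tends to the full surplus as $\eta\to1$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:sym}.
\end{proof}

When $J$ is increasing, the bound in (i) is the optimal revenue without ambiguity. A seller who pays no subsidies can then gain from contamination only through guarantees.

\begin{example}\label{ex:uniform}
Let $n=2$, $\eta=1/2$ and $K=0$, and let values be uniform on $[0,1]$. The function
\[
\omega(\theta):=\big(27e^{(\theta-1)/2}-2\theta^2-8\theta-16\big)/\theta^2
\]
solves $\theta\omega'+2\omega=\theta(1+\omega/2)$ with $\omega(1)=1$. The equation gives $\omega'<0$ wherever $\omega\ge1$, so $\omega$ is decreasing on $(0,1]$. It equals $2$ at $s\approx0.518$. Take $\lambda=1$ below $s$ and $\lambda=\omega-1$ above $s$.

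On $[s,1]$ we have $\psi\ge J>0$, so $\Psi_i'=\theta\psi'=\theta(1+\omega/2)=\theta\omega'+2\omega=\chi'$. Since $\Psi_i(1)=\chi(1)=1$, it follows that $\chi=\Psi_i$ on $[s,1]$. Below $s$, equation \eqref{eq:chi} gives $\chi-\Psi_i=G_i<G_i(s)=0$.

Let $m=0$ below $s$, and let $z$ be given by \eqref{eq:z}. Above $s$, the condition $\theta m=u$ is the linear equation
\[
2\theta m'(\theta)=\theta(1-m(\theta))-\int_s^\theta m(v)\,dv,\qquad m(s)=u(s)/s\le s/4 .
\]
Its solution has $0\le m'\le1/2$ while $m\le1/2$, and so stays below the ceiling $1/2$. Conditions \eqref{eq:cs1} and \eqref{eq:cs2} hold, so $R=L=B(\lambda)=\E[\Psi]$ and this auction is optimal.

Numerically, $r\approx0.418$, the guarantee rises from about $0.05$ to about $0.24$, and the revenue is about $0.493$. The best first-price auction earns $5/12\approx0.417$. With unlimited subsidies the seller earns $14/27\approx0.519$. \hfill$\square$
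\end{example}

\section{General distributions and divergences}\label{sec:general}

\subsection{General distributions}

Under ambiguity, incentive compatibility does not force $X_i^{\min}$ to be monotone. One might therefore expect non-monotone rules to help when Assumption R fails. They do not.

\begin{proposition}\label{prop:irregular}
Under Assumption C, the optimal revenue is the value of the concave program
\[
\max\{R(m,z):(m,z)\in\mathcal A,\ \text{each $y_i$ is non-decreasing}\}.
\]
The program has a solution with $\theta m_i\le(u_i-K_i)^+$ such that $x=m+z$ and the transfers \eqref{eq:t} agree a.e.\ with an optimal mechanism.
\end{proposition}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

Simply swapping the allocations of two types does not prove this, since a low type may then hold a guarantee worth more than her rent. The proof instead moves the higher type toward the statewise maximum of the two allocations, and the lower type toward their minimum.

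\subsection{General divergences}

We now drop Assumption C. Let all bidders have the same $F$, $K$ and set of priors $\Delta$. The reference and minimum probabilities of having the highest type are
\[
H(\theta):=F(\theta)^{n-1},\qquad g(\theta):=\inf_{Q\in\Delta}Q\{\max_{j\ne i}\theta_j<\theta\}.
\]
For $r\in[\lo,\hi)$, let $M(r,K)$ be the mechanism that awards the object to the highest type if it is at least $r$, with the transfers \eqref{eq:tgen} for $m=0$. Then $M(r,0)$ is the symmetric equilibrium outcome of the first-price auction with reserve price $r$. For two bidders, $M(r,K)$ is the mechanism that \citet[Proposition 3]{BH21} show to be optimal for this allocation rule. It insures all types fully if $K\ge\int_r^{\hi}g$.

\begin{theorem}\label{thm:div}
Suppose that bidders are symmetric and Assumption D holds. If $K<\int_r^{\hi}g(v)\,dv$, then some admissible mechanism earns strictly more than $M(r,K)$.

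In particular, no first-price auction with a reserve price is optimal among subsidy-free mechanisms, unless $g=0$ on $[\lo,\hi)$. In that case $M(\lo,0)$ extracts the full surplus.
\end{theorem}
\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

The improvement pools a short interval of top types and breaks ties among them by a fair lottery. Each pooled bidder then wins with probability at least $1/n$ whatever her competitors report, and part of this probability is given to her for free. This saves a fixed fraction of what her ambiguity costs the seller. The loss from pooling is of smaller order.

\section{Discussion}\label{sec:diss}

\subsection{Related literature}

\paragraph{Auctions with ambiguity}
\citet{Lo98} compares sealed-bid auctions with MMEU bidders. \citet{BOP06} prove the optimality of full insurance and solve the contamination model with unrestricted transfers; see also \citet{BC12}. They too find that the first-price auction is in general suboptimal, but their seller may pay the bidders. The closest paper to ours is \citet{BH21}. We take from it the limit on premiums, the divergence framework, and the coarsening argument behind D2. \citet{BH22} rank standard formats for an ambiguity averse seller. \citet{BD09}, and \citet{AZZ26} for non-expected utility under risk, obtain almost full surplus extraction from dynamic mechanisms. Our mechanisms are static, and approach the full surplus only as ambiguity becomes extreme.

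\paragraph{Nonlinear reduced forms}
\citet{GMSZ22} derive optimal auctions for symmetric bidders with constant risk aversion, and \citet{AKS26} treat asymmetric bidders. There, full insurance through transfers makes revenue an integral of a function of the type and its interim winning probability. A limit on subsidies destroys this representation. In \eqref{eq:R}, a type's payment also depends on her lowest ex post allocation, and depends nonlinearly on the rent accumulated by lower types.

\paragraph{Lotteries}
The idea that objective randomization hedges ambiguity goes back to \citet{R61}, and \citet{Sa15} studies how far a decision maker accepts such hedging. If bidders regarded the seller's raffle itself as ambiguous, our results would apply only to divisible goods. Insurance and random allocation also appear with risk averse buyers \citep{Ma83,MR84,Ba17,CGMP18}. In our setting, the lottery places a floor under the allocation, and this floor replaces the cash that the seller cannot pay.

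\subsection{Conclusion}

When a seller cannot pay losers, she still gains from insuring bidders, and does so with the object. Under contamination and regularity, the best way to do this is a guaranteed-share auction. Unlike the first-price auction, it requires the seller to know the bidders' degree of ambiguity.

One case of an ambiguity averse seller follows at once. Let $\lo=0$ and $K_i=0$ for all $i$. Under Assumption C, individual rationality forces $t_i\le\theta_i/\eta_i$ a.e., so the essential infimum of revenue is zero in every admissible mechanism. A seller whose own priors are contaminations of $P$, with weight below one, therefore ranks mechanisms exactly as our seller does.

For other divergences, such as relative entropy, Theorem \ref{thm:div} rules out the first-price auction but does not identify the optimum. That problem remains open.

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app:main}

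We omit the subscript $i$ when only one bidder is involved. The functional $V$ is superadditive and positively homogeneous, and $V(\pi+c)=V(\pi)+c$ for constants $c$. In addition,
\begin{equation}\label{eq:alpha}
V(\alpha\pi)\le\alpha V(\pi)\quad\text{for every real }\alpha,
\end{equation}
since for $\alpha<0$ the left side equals $\alpha\sup_Q\E_Q[\pi]$.

\begin{proof}[Proof of Proposition \ref{prop:nec}]
(i) For $\theta>\hat\theta$, incentive compatibility and superadditivity give
\begin{equation}\label{eq:down}
U^{\min}(\theta)\ge U^{\min}(\hat\theta)+(\theta-\hat\theta)X^{\min}(\hat\theta).
\end{equation}
For a finite set $S\subset\Theta$, let $Y_S(v):=\max\{X^{\min}(w):w\in S,\ w\le v\}$, with $\max\emptyset=0$. Apply \eqref{eq:down} between consecutive jump points of $Y_S$ below $\theta$, and between the last of them and $\theta$. With individual rationality at the first jump point, this yields $U^{\min}(\theta)\ge\int_{\lo}^\theta Y_S$.

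For each rational $q\in\Theta$, choose a sequence in $[\lo,q]$ along which $X^{\min}$ tends to $Y(q)$. Let finite sets $S$ increase to the union of these sequences. Then $Y_S\uparrow Y$ at every interior continuity point of $Y$, and monotone convergence proves the claim.

(ii) Let $\pi:=\theta x(\theta,\cdot)-t(\theta,\cdot)$. From $t\ge-K$ we get $\essinf\pi\le\theta m+K$. Hence $U^{\min}\le(1-\eta)\E[\pi]+\eta(\theta m+K)$, that is,
\[
\E[\pi]\ge U^{\min}+\kappa(U^{\min}-K-\theta m).
\]
Also $\E[\pi]\ge U^{\min}$. Since $T=\theta X-\E[\pi]$, the result follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:suf}]
We first remove the exceptional types. Let $N_i$ be a Borel null set outside which the hypotheses hold. At a profile where exactly one bidder $i$ has $\theta_i\in N_i$, give her the object with probability $y_i(\theta_i)$ and give nothing to the others. If there are several such bidders, keep the object. Put $m_i=y_i$ on $N_i$. By D1, null sets of competitors' types affect no evaluation, so the hypotheses now hold for every type. Define $t_i$ by \eqref{eq:tgen} where $x_i\ge m_i$, and let $t_i=0$ elsewhere. For each own report, the latter event is null.

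Monotonicity of $y$ gives $u\le\theta y$. As $y\ge m$, we obtain $0\le e\le\theta(y-m)$. Hence $b$ is well defined, $0\le b\le\theta$, and $t\ge-K$. The last term of \eqref{eq:tgen} equals $\theta m-u+e$.

Let a hat denote evaluation at the report $\hat\theta$. If type $\theta$ makes this report, her payoff schedule is, a.e.,
\[
(\theta-\hat b)(\hat x-\hat m)+(\theta-\hat\theta)\hat m+\hat u-\hat e .
\]
By \eqref{eq:alpha} and $(\hat\theta-\hat b)(\hat y-\hat m)=\hat e$, its worst-case utility is at most
\[
(\theta-\hat b)(\hat y-\hat m)+(\theta-\hat\theta)\hat m+\hat u-\hat e
=\hat u+(\theta-\hat\theta)\hat y\le u(\theta).
\]
The last inequality uses the monotonicity of $y$. For $\hat\theta=\theta$ the coefficient $\theta-b$ is non-negative, so equality holds throughout and $U^{\min}=u\ge0$. The mechanism is therefore admissible. Finally, $T=b(X-m)+\theta m-u+e$, which rearranges to \eqref{eq:Tgen}.
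\end{proof}

\section{Proofs for Section \ref{sec:sym}}\label{app:sym}

\begin{proof}[Proof of Corollary \ref{cor:sym}]
(i) The functional $R$ is concave, $B$ is convex, and both are invariant under permutations of the bidders. Averaging over permutations gives a symmetric maximizer and a symmetric minimizer. Then $\esssup m\le1/n$, so we may take $c_i=1/n$ in the proof of Theorem \ref{thm:main}. The bounds on $\psi$ follow from $0\le\lambda\le\kappa$.

(ii) By \eqref{eq:s}, $r\le s<\hi$. Also $r>0$, since $\psi(0)<0$ if $\lo=0$. A type in $(r,s)$ beats only types who hold no guarantee, so $Z=F^{n-1}$ there, and \eqref{eq:t} gives the stated price. Above $r$ we have $y>0$ and $u\le(\theta-r)y$, so $u/\theta$ is strictly increasing. Let $\sigma:=\inf\{\theta\ge s:u(\theta)/\theta\ge1/n\}$, with $\sigma=\hi$ if this set is empty. The last two rows of the table follow from \eqref{eq:m} and \eqref{eq:t}.

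(iii) Let $K\ge\bar K$. Take $m=0$ and allocate according to $\psi^0$. Then $u\le K$, so \eqref{eq:t} gives full insurance and revenue $R=L(m,z;0)=\E[\max_i\psi^0(\theta_i)^+]$. This equals $B(0)$, because $\chi\le\psi\le\Psi_i$ when $\lambda=0$.

Now let $K<\bar K$, fix a symmetric minimizer $\lambda$, and take any optimal mechanism. Suppose that its guarantees vanish a.e. We may then choose $c_i=1/n$ in the proof of Theorem \ref{thm:main}, and \eqref{eq:m} gives $u_i(\hi)\le K$. Since $y_i>0$ above $r$, we have $u_i(\theta)<K$ for all $\theta<\hi$. By \eqref{eq:cs2}, $\lambda=0$ a.e. But then $\psi=\psi^0$ and $u_i(\hi)=\bar K>K$, a contradiction. So some guarantee is positive with positive probability. It is below one because $u_i(\theta)\le(\theta-r)^+<\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:surplus}]
(i) Step 1 of the proof of Theorem \ref{thm:main} does not use Assumption R. With $m=0$ and $\lambda\equiv\kappa$, it bounds the revenue by $L=\sum_i\E[J(\theta_i)z_i]\le\E[\max_iJ(\theta_i)^+]$.

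(ii) The integral $h$ is finite because $f$ is bounded. We may assume $n(1-\eta)h\le1$. Let
\[
m(\theta):=(1-\eta)\int_{\lo}^\theta F(v)^{n-1}v^{-1}dv,
\]
and give the remainder to the highest type. As in \eqref{eq:integrand}, $y$ is non-decreasing, and it equals $X^{\min}$ below $\hi$. Since $y\le m+(1-\eta)F^{n-1}=(\theta m)'$, we have $u\le\theta m$. Proposition \ref{prop:suf} then gives $T=\theta(m+Z)-u\ge\theta Z$. The revenue is thus at least $\E[(1-\sum_jm(\theta_j))\max_i\theta_i]$, and $m\le(1-\eta)h$.
\end{proof}

\section{Proofs for Section \ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Proposition \ref{prop:irregular}]
Consider the following auxiliary problem. Choose $(m,z)\in\mathcal A$ and non-decreasing functions $Y_i:\Theta\to[0,1]$ with $y_i\le Y_i$ a.e., so as to maximize \eqref{eq:R} with $u_i$ redefined as $\int_{\lo}^\theta Y_i$. By Proposition \ref{prop:nec}, its value bounds the revenue of every admissible mechanism. It also bounds the value of the stated program. The objective is concave and continuous on a closed, bounded and convex subset of a Hilbert space, so a maximizer exists.

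\medskip\noindent\textbf{Step 1: We may assume $\theta m_i\le(u_i-K_i)^+$.}
Move any excess of $m_i$ over $(u_i-K_i)^+/\theta$ into $z_i$. This weakly lowers $y_i$ and leaves the objective unchanged. Fix a maximizer that satisfies this cap. The cap $(u_i-K_i)^+/\theta$ is non-decreasing, since $u_i\le\theta Y_i$. Whenever it holds, the objective equals
\begin{equation}\label{eq:linear}
\sum_i\E\Big[\frac{\theta_iy_i}{1-\eta_i}-u_i-\kappa_i(u_i-K_i)^+\Big].
\end{equation}
We may also take $Y_i(\theta)=\esssup_{[\lo,\theta]}y_i$ for $\theta>\lo$. This function is feasible and no larger than $Y_i$, and \eqref{eq:R} is strictly decreasing in $u_i$. So the two agree a.e.

\medskip\noindent\textbf{Step 2: $y_i=Y_i$ a.e.}
Suppose not. Then for some $\ell<\ell'$, the set $\{y_i\le\ell,\ Y_i>\ell'\}$ has positive measure. Choose a point $\tau$ of this set such that its part $A'$ above $\tau$ has positive measure. Since $Y_i(\tau)>\ell'$, the set $A:=\{\theta\le\tau:y_i(\theta)>\ell'\}$ also has positive measure.

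The \emph{plan} $p(\theta)$ of a type of bidder $i$ consists of her guarantee and the allocation vector $(x_j)_j$ as a function of $\theta_{-i}$. Given two plans, their join $p\vee p'$ has the larger of the two guarantees. At each $\theta_{-i}$, it uses whichever of the two allocation vectors gives more to $i$, and that of $p$ in a tie. Their meet $p\wedge p'$ has the other guarantee and the other vector. Both are feasible and honor all bidders' guarantees, and their sum is $p+p'$. For $0<\varepsilon\le\min\{1,\ell'-\ell\}$, replace the plans on $A'$ and on $A$ by
\begin{align*}
&p(\theta')+\varepsilon\int_A\big[p(\theta)\vee p(\theta')-p(\theta')\big]\,dF_i(\theta) &&(\theta'\in A'),\\
&p(\theta)+\varepsilon\int_{A'}\big[p(\theta)\wedge p(\theta')-p(\theta)\big]\,dF_i(\theta') &&(\theta\in A).
\end{align*}
These are convex combinations of feasible plans, and the interim allocations of the other bidders do not change. The cap still holds, because it is non-decreasing and $A$ lies below $A'$.

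The quantity $y_i=(1-\eta_i)X_i+\eta_im_i$ is linear in the plan. It weakly falls on $A$ and rises by at most $\varepsilon$ on $A'$, so $y_i\le Y_i$ still holds. Let $y^\vee(\theta,\theta')$ be its value at the join, so that $y^\vee(\theta,\theta')\ge y_i(\theta)>y_i(\theta')$. Then \eqref{eq:linear} changes by
\[
\frac{\varepsilon}{1-\eta_i}\int_{A'}\int_A(\theta'-\theta)\big[y^\vee(\theta,\theta')-y_i(\theta')\big]\,dF_i(\theta)\,dF_i(\theta')>0,
\]
a contradiction.

\medskip\noindent\textbf{Step 3: $\essinf z_i(\theta,\cdot)=0$ for a.e.\ $\theta$.}
Otherwise there are $\varepsilon,\gamma>0$ and a set $A\subset[\lo,\hi-2\gamma]$ of positive measure on which $z_i\ge\varepsilon$ a.e. Pick $j\ne i$ and $0<\delta<\gamma$, and let $I:=(\hi-\delta,\hi]$. When $\theta_i\in A$ and $\theta_j\in I$, move $\varepsilon$ from $z_i$ to $z_j$. Set $Y_j=1$ on $I$. All constraints of the auxiliary problem still hold.

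The surplus rises by at least $\gamma\varepsilon P_i(A)P_j(I)$. The function $u_j$ rises only on $I$, and by at most $\delta$, which costs at most $(1+\kappa_j)\delta P_j(I)$ in \eqref{eq:R}. For small $\delta$ the objective increases, a contradiction.

\medskip
By Steps 2 and 3, the allocation $x=m+z$ has $X_i^{\min}=y_i=Y_i$ a.e. As in Step 5 of the proof of Theorem \ref{thm:main}, Proposition \ref{prop:suf} implements it with the transfers \eqref{eq:t} and revenue $R(m,z)$. This is the value of the auxiliary problem, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
Let $u(\theta):=\int_r^\theta g$ for $\theta\ge r$, and put $k:=u(\hi)-K>0$ and $g^*:=\lim_{\theta\uparrow\hi}g(\theta)$. Below $\hi$ we have $g\le\min\{H,g^*\}$, and $H$ is continuous with $H(\lo)=0$. Hence
\begin{equation}\label{eq:k}
0<k<\hi g^* .
\end{equation}
Fix $a\in(0,1/n]$ with $a\hi<k$, so that $a<g^*$. For $\tau\in(r,\hi)$, let $\bar H$ and $\bar g$ be the $F$-averages of $H$ and $g$ over $[\tau,\hi]$, and let $\delta:=\bar H-\bar g$. We will let $\tau\uparrow\hi$, so that $\bar g\to g^*$.

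\medskip\noindent\textbf{Step 1: $0<1-g(\tau)\le C\delta$ for a constant $C$ and all $\tau$ near $\hi$.}
For $\theta<\hi$, let $E_\theta:=\{\max_{j\ne i}\theta_j\ge\theta\}$ and
\[
q(\theta):=\frac{1-g(\theta)}{1-H(\theta)}=\sup_{Q\in\Delta}\frac{Q(E_\theta)}{P(E_\theta)} .
\]
If $\theta'>\theta$, the coarsening of $Q$ to $\{E_\theta,E_\theta^c\}$ gives $E_{\theta'}$ probability $Q(E_\theta)P(E_{\theta'})/P(E_\theta)$. By D2, $q$ is therefore non-decreasing. Fix an interior type $\theta_0$. By D3, $q(\theta_0)>1$. For $\hi>\theta\ge\tau\ge\theta_0$,
\[
H(\theta)-g(\theta)=(1-H(\theta))(q(\theta)-1)\ge(1-H(\theta))\,q(\tau)\big(1-1/q(\theta_0)\big).
\]
The function $1-H$ is concave in $F$ and vanishes at $\hi$. Its average over $[\tau,\hi]$ is thus at least $(1-H(\tau))/2$. Hence $\delta\ge\frac12(1-1/q(\theta_0))(1-g(\tau))$, and $1-g(\tau)\ge1-H(\tau)>0$.

\medskip\noindent\textbf{Step 2: The new mechanism.}
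If some reports lie in $[\tau,\hi]$, allocate the object uniformly at random among those bidders. Otherwise allocate as in $M(r,K)$. A pooled type wins with probability $x^*=1/(1+N)\ge a$, where $N$ is the number of pooled competitors.

Let $\xi(\theta_{-i})$ be the $F$-average over $\theta\in[\tau,\hi]$ of $\one\{\max_{j\ne i}\theta_j<\theta\}$. Then $\E[\xi]=\bar H$, and $\E_Q[\xi]\ge\bar g$ for every $Q\in\Delta$. Let $\mathcal E$ be the partition that records which competitors are pooled. By exchangeability, $x^*=\E[\xi\mid\mathcal E]$. So $\E_Q[x^*]$ is the expectation of $\xi$ under the coarsening of $Q$, and D2 gives
\[
\E[x^*]=\bar H,\qquad y^*:=V(x^*)\ge\bar g\ge g(\tau).
\]
The minimum winning probability is therefore non-decreasing. Apply Proposition \ref{prop:suf} with $m=a$ on the pool and $m=0$ below it. Types below $\tau$ pay what they paid in $M(r,K)$.

For $\tau$ near $\hi$, we have $e^*:=u(\tau)-K-\tau a>0$ and $\bar g>a$. A pooled type then has rent $u(\tau)+(\theta-\tau)y^*$, and $e(\theta)=e^*+(\theta-\tau)(y^*-a)$. By \eqref{eq:Tgen}, her expected payment is
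\begin{equation}\label{eq:new}
\tau\bar H-u(\tau)-e^*\,\frac{\bar H-y^*}{y^*-a}\ \ge\ \tau\bar H-u(\tau)-\frac{e^*\delta}{\bar g-a}.
\end{equation}

\medskip\noindent\textbf{Step 3: Comparison.}
In $M(r,K)$, a type $\theta\in[\tau,\hi)$ pays $\theta H-u-(u-K)(H-g)/g$ in expectation. Since $u(\theta)\ge u(\tau)+(\theta-\tau)g(\tau)$, this is at most
\[
\tau H(\theta)-u(\tau)+(\hi-\tau)(1-g(\tau))-\frac{u(\tau)-K}{g^*}\big(H(\theta)-g(\theta)\big).
\]
Average over the pool, subtract from \eqref{eq:new}, and use Step 1. The average gain per pooled type is at least
\[
\delta\left[\frac{u(\tau)-K}{g^*}-\frac{e^*}{\bar g-a}-C(\hi-\tau)\right].
\]
As $\tau\uparrow\hi$, the bracket converges to
\[
\frac{k}{g^*}-\frac{k-a\hi}{g^*-a}=\frac{a(\hi g^*-k)}{g^*(g^*-a)},
\]
which is positive by \eqref{eq:k}. Since $\delta>0$, the revenue strictly increases for $\tau$ near $\hi$.

For the last assertion, let $K=0$. If $g$ is positive somewhere below $\hi$, then by monotonicity $\int_r^{\hi}g>0$ for every $r<\hi$, and the first assertion applies. A reserve price of $\hi$ or more earns nothing. If $g=0$ on $[\lo,\hi)$, then $u=0$ and the winner of $M(\lo,0)$ pays her value.
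\end{proof}

\end{document}
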